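# Three's the Charm! The Sample Complexity of Proportionally Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is *proportionally fair* if no group large enough to deserve a center can name one that is more than $\rho$ times closer for all its members. Often the clustering must be chosen from a random panel of the population, and it has been open how large this panel must be. With $k$ centers chosen from $m$, slack $\varepsilon$ and failure probability $\delta$, the known bound is $O(k^3\varepsilon^{-2}\log(m/\delta))$. We show that for every fixed $\rho>1+\sqrt2$, the answer is $\Theta(k\varepsilon^{-2}\log(m/\delta))$ if $\rho<3$ and $\Theta(k\varepsilon^{-2}\log(k/\delta))$ if $\rho\ge3$. Thus the dependence on the available centers disappears at exactly $\rho=3$. The bounds match up to constants for all small $\varepsilon\ge k^{-0.99}$, and up to logarithmic factors for exact proportionality and for $\rho=1+\sqrt2$. Below the threshold, the standard algorithm provably overfits. We replace it with a randomized form of empirical risk minimization, which we analyze by letting one panelist drop out at a time.

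## 1 Introduction

A city that builds $k$ parks should not leave a neighborhood holding a $1/k$ share of its residents without one nearby. Chen et al. [2019] made this principle a fairness criterion for clustering. A set of $k$ centers is *$\rho$-proportional* if no $1/k$ share of the population can agree on another center that improves each of their distances by a factor of more than $\rho$. Their algorithm, Greedy Capture, attains $\rho=1+\sqrt2$ in every metric space. To our knowledge, no smaller factor is known to be attainable in general.

This guarantee covers only the people in the input. When the input is a random *panel*, such as a survey or a training set, we want fairness to the population behind it. That is a demanding kind of generalization, since a single overlooked group is enough to violate it.

**State-of-the-art: uniform convergence.** Chen et al. show that a panel of size $O(k^3\varepsilon^{-2}\log(m/\delta))$ suffices when there are $m$ possible centers and complaining groups must be larger by a factor $1+\varepsilon$. Their proof is a union bound over all clusterings. Micha and Shah [2020] give an analogue for Euclidean space. Neither bound has a matching lower bound, and neither improves when we accept a larger $\rho$.

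> ***Research question:*** *How many random panelists are necessary and sufficient to find a clustering that is $\rho$-proportional for the population, and how does the answer depend on $\rho$?*

**Key challenge.** Checking one fixed clustering takes about $k\varepsilon^{-2}\log m$ samples. But each of the $k$ chosen centers can absorb $\log m$ bits of the panel's noise, and all of this overfitting can fall on the same group. The metric adds a second difficulty. Groups form at every distance scale, tight groups must be served first, and the same panelist is consulted again at each scale.

**Approach: *empirical risk minimization* (ERM) and *dropouts*.** Our lower bound for Greedy Capture draws on the work of Assos et al. [2025] on choosing alternates for citizens' assemblies. They select a subset by ERM, paying a logarithmic number of samples per selected element, and show with a block construction that this count of the dimension is tight. They also find that a pass/fail objective is fragile while a graded one is robust, which they prove by changing the participation of one agent at a time.

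A similar contrast appears in our algorithm, which gets *below* the counting bound. Greedy Capture applies a pass/fail test to each center. We replace the test by a graded score and draw subsets of centers with probability increasing in that score. The dropout of one unserved panelist then barely changes the probability of a run, and this is enough for fairness to transfer to the population.

**Contributions.** The table summarizes our bounds for constant $\delta$, fixed $\rho$, and small $\varepsilon\ge k^{-0.99}$.

| | $1+\sqrt2<\rho<3$ | $\rho\ge3$ |
|---|---|---|
| Chen et al. [2019] | $O(k^3\varepsilon^{-2}\log m)$ | $O(k^3\varepsilon^{-2}\log m)$ |
| Greedy Capture on the panel | $\Theta(k^2\varepsilon^{-2}\log(m/k))$ | $\Theta(k\varepsilon^{-2}\log k)$ |
| Optimal algorithm | $\Theta(k\varepsilon^{-2}\log m)$ | $\Theta(k\varepsilon^{-2}\log k)$ |

In **Section 3**, we analyze Greedy Capture. For $\rho<3$ it pays the full price of the union bound. For $\rho\ge3$ it needs no union bound over centers at all.

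In **Section 4**, we present Soft-Capture, which attains the optimal rate for $1+\sqrt2<\rho<3$. A polynomial-time version reaches $\rho=1+\sqrt2$ itself, at the cost of a factor $\log(k/\delta)$.

In **Section 5**, we give the matching lower bounds for all algorithms.

In **Section 6**, we extend Soft-Capture to Euclidean space and state the gaps that remain.

**Related work.** The closest recent work concerns approval elections. Following Halpern et al. [2023], Kehne [2026] shows that $\tilde O(k^4\log(m/\delta))$ sampled ballots suffice for justified representation, that $\Omega(k^3)$ are needed, and that a dependence on $\log m$ is unavoidable. Elections correspond to metrics with agent–center distances $1$ and $3$, so his lower bounds carry over to exact proportionality with $\rho<3$. Such metrics have only one relevant scale, whereas our upper bounds must handle arbitrarily many. Kellerhals and Peters [2024] develop the connection between the two settings.

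Several of our tools come from differential privacy. Our randomized ERM step is the exponential mechanism [McSherry and Talwar 2007]. Charging an agent only for her cumulative chance of being covered is due to Gupta et al. [2010], and Jones et al. [2021] use it at growing radii for private clustering. That such stability yields generalization is the insight of Dwork et al. [2015] and Bassily et al. [2016]. We prove the one-sided version that we need directly. Finally, Theorem 3.2 combines the three-hop argument of Hochbaum and Shmoys [1986] with a per-agent radius like that of Jung et al. [2020], and our lower bound uses paired perturbations as in Paninski [2008].

## 2 Model

An instance consists of a finite set $V$ of ***agents***, a set $M$ of at most $m$ ***centers***, a metric $d$ on $V\cup M$, a budget $k<m$, and a distribution $\mathcal D$ on $V$ called the ***population***. We write $B(c,r)=\{v\in V:d(v,c)\le r\}$ and $d(v,W)=\min_{w\in W}d(v,w)$, with $d(v,\emptyset)=\infty$.

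**Proportionality.** For $\rho\ge1$ and $W\subseteq M$, the ***coalition*** of a center $c$ is
$$S_\rho(c,W)=\{v\in V:\rho\, d(v,c)<d(v,W)\}.$$
Let $q=1/(k+1)$. We call $W$ ***$(\rho,\varepsilon)$-proportional*** if $|W|\le k$ and
$$\mathcal D(S_\rho(c,W))<(1+\varepsilon)q\qquad\text{for all }c\in M.$$
Throughout, $1/k\le\varepsilon\le1$ and $0<\delta\le1/2$. At $\varepsilon=1/k$ the right-hand side equals $1/k$, which gives exact $\rho$-proportionality. The relaxed quota $(1+\varepsilon')/k$ of Chen et al. corresponds to $\varepsilon=\varepsilon'+(1+\varepsilon')/k$.

**Learning from a panel.** A ***panel*** of size $s$ consists of $s$ independent draws from $\mathcal D$, always counted with multiplicity. An algorithm knows the metric and the panel, but not $\mathcal D$. The ***sample complexity*** $s^*(\rho)$ is the least $s$ for which some algorithm, on every instance, outputs a $(\rho,\varepsilon)$-proportional set with probability at least $1-\delta$.

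**Two standard tools.** If $Z$ is a sum of independent indicators and $a>0$, the Chernoff bounds state that
$$\Pr[Z\le\mu-a]\le e^{-a^2/(2\mu)}\ \text{ if }\mathbb EZ\ge\mu,\qquad \Pr[Z\ge\mu+a]\le e^{-a^2/(2\mu+a)}\ \text{ if }\mathbb EZ\le\mu.\tag{1}$$
We also use the geometric argument of Chen et al., with some slack $\gamma\ge0$.

**Lemma 2.1 (One nearby member suffices).** *Let $S\subseteq V$ be nonempty and let $r=\max_{v\in S}d(v,c)$. If some $u\in S$ has $d(u,W)\le(1+\gamma)r$, then some $v\in S$ has $d(v,W)\le(1+\gamma)(1+\sqrt2)\,d(v,c)$.*

*Proof.* If $d(u,c)\ge(\sqrt2-1)r$, take $v=u$. Otherwise take $v$ with $d(v,c)=r$. The path through $c$ and $u$ gives $d(v,W)\le r+(\sqrt2-1)r+(1+\gamma)r$. ∎

## 3 Greedy Capture, an ERM-based baseline

The natural first attempt is to find a clustering that is fair to the panel itself. We state Greedy Capture with quota $q$.

> **Algorithm 1: Greedy Capture.** Set $W=\emptyset$. Go through the panelist–center distances $y$ in increasing order. While some center $c$ has more than $qs$ panelists $v$ with $d(v,c)\le y<d(v,W)$, add such a center to $W$. At the end, return $W$.

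Different centers in $W$ are opened by disjoint groups of more than $qs$ panelists, so $|W|\le k$. By construction,
$$\text{for all }c\text{ and }r,\text{ at most }qs\text{ panelists satisfy }d(v,c)\le r<d(v,W).\tag{2}$$

### 3.1 Below 3, the counting bound is tight

**Theorem 3.1 (Greedy Capture below 3).** *There are absolute constants $C_1,C_2>0$ such that the following hold.*

1. *If $s\ge C_1k\varepsilon^{-2}(k\ln(em/k)+\ln(1/\delta))$, the output is $(1+\sqrt2,\varepsilon)$-proportional with probability at least $1-\delta$.*
2. *Let $\rho<3$, $k\ge32$, $m\ge6k$ and $\varepsilon\le1/4$. If $C_1k\varepsilon^{-2}\ln k\le s\le C_2k^2\varepsilon^{-2}\ln(m/k)$, then on some instance the output fails to be $(\rho,\varepsilon)$-proportional with probability more than $1/2$, however ties are broken.*

*Proof: Upper bound.* Let $\rho=1+\sqrt2$. There are at most $m(em/k)^k\le(em/k)^{2k}$ pairs $(c,W)$. By (1), a fixed coalition of mass at least $(1+\varepsilon)q$ contains at most $qs$ panelists with probability at most $e^{-\varepsilon^2qs/4}$. So with probability $1-\delta$, every such coalition contains more than $qs$ panelists. If the output had such a coalition, applying (2) and Lemma 2.1 to its panelists would show that one of them is not in it. ∎

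The lower bound adapts the block construction of Assos et al. One large group is divided among $\Theta(k)$ blocks, and the center opened in each block memorizes $\log(m/k)$ bits of sampling noise about its part. Half of the group is left unserved, but that half looks too small on the panel to complain. The proof is in Appendix A.

### 3.2 From 3 onward, the number of centers is irrelevant

Once $\rho\ge3$, we can average over agents instead of taking a union bound over centers.

**Theorem 3.2 (Center-free upper bound).** *If $s\ge\frac{12}{\varepsilon^2q}\ln\frac{2}{\varepsilon q\delta}$, then Greedy Capture is $(3,\varepsilon)$-proportional with probability at least $1-\delta$. Hence $s^*(\rho)=O(k\varepsilon^{-2}\log(k/\delta))$ for all $\rho\ge3$.*

*Proof.* For each agent $v$, let $R(v)$ be the smallest radius of a ball $B(c,r)$, $c\in M$, that contains $v$ and has mass at least $(1+\varepsilon/2)q$. Fix one such ball $B_v$ of radius $R(v)$. It does not depend on the panel.

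Call $v$ *lucky* if $B_v$ contains more than $qs$ panelists. By (1), each agent is unlucky with probability at most $e^{-\varepsilon^2qs/12}\le\varepsilon q\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the unlucky agents have mass at most $\varepsilon q/2$. Assume this event.

If $v$ is lucky, then by (2) some panelist $u\in B_v$ has $d(u,W)\le R(v)$. Since $d(v,u)\le2R(v)$, we get $d(v,W)\le3R(v)$.

Suppose that $S_3(c,W)$ has mass at least $(1+\varepsilon)q$. Its lucky members have mass at least $(1+\varepsilon/2)q$. Let $v$ be the lucky member farthest from $c$. The ball $B(c,d(v,c))$ contains all the lucky members, so $R(v)\le d(v,c)$. Thus $d(v,W)\le3d(v,c)$, contradicting $v\in S_3(c,W)$. ∎

## 4 Soft-Capture and robustness to a single dropout

### 4.1 The algorithm

Soft-Capture uses two independent samples of size $s$. A ***pilot*** fixes which balls are examined, and the panel decides which centers are opened. A parameter $\gamma\in[0,1]$ controls how coarsely the radii are grouped. Set
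$$\beta=\frac{\varepsilon q\delta}{32},\qquad L=\begin{cases}\ln(1/\beta)&\gamma=0\\ 5/\gamma&\gamma>0,\end{cases}\qquad \eta=\frac{\varepsilon}{32L},\qquad\theta=\Big(1+\frac\varepsilon8\Big)qs,\qquad\Delta=\frac{\eta\varepsilon qs}{8}.$$

For each center $c$, let $Y_c$ be the set of distances $y$ from $c$ to a pilot member such that $B(c,y)$ contains at least $(1+3\varepsilon/4)qs$ pilot members. The algorithm runs in ***rounds***, in nondecreasing order of radius. Round $t$ has a radius $y_t$ and a set $M_t$ of ***contenders***, and $W_{t-1}$ denotes the centers opened before it.

- If $\gamma=0$, each pair $(c,y)$ with $y\in Y_c$ gets its own round, with $y_t=y$ and $M_t=\{c\}$.
- If $\gamma>0$, we round each positive $y\in Y_c$ up to an integer power of $1+\gamma$, and leave $0$ unchanged. Each resulting value $y_t$ gets one round. Its contenders are the centers $c$ such that some $y\in Y_c$ rounds to $y_t$ and $d(c,W_{t-1})>\frac43y_t$.

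In both cases the pairs (round, contender) come from a list of at most $ms$ pairs fixed by the pilot.

> **Algorithm 2: Soft-Capture.** Set $W_0=\emptyset$. In round $t$:
> 1. For $A\subseteq M_t$, let $N_t(A)$ be the number of panelists $v$ with $d(v,A)\le y_t<d(v,W_{t-1})$.
> 2. Draw $A_t\subseteq M_t$, choosing $A$ with probability proportional to its *weight* $\exp\big(\eta(N_t(A)-\theta|A|)\big)$.
> 3. Set $W_t=W_{t-1}\cup A_t$.
>
> Return the final set $W$.

For $\gamma=0$, each round is one biased coin flip, so the algorithm runs in polynomial time.

**Theorem 4.1 (Main upper bound).** *Let $\rho=(1+\gamma)(1+\sqrt2)$. If $ms\,e^{-\Delta}\le\beta$, then Soft-Capture is $(\rho,\varepsilon)$-proportional with probability at least $1-\delta$. Consequently,*
$$s^*(\rho)=O\Big(\min\Big\{\frac1\gamma,\ \log\frac k\delta\Big\}\cdot\frac{k\log(m/\delta)}{\varepsilon^2}\Big).$$

We assume $ms\,e^{-\Delta}\le\beta$ for the rest of this section. The analysis of the pilot is routine and appears in Appendix B.

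**Lemma 4.2 (Good pilot).** *With probability at least $1-3\beta$, the following hold for every $c$.*

- *(P1) Every $y\in Y_c$ has $\mathcal D(B(c,y))\ge(1+\varepsilon/2)q$.*
- *(P2) If $\mathcal D(B(c,r))\ge(1+\varepsilon)q$, then some $y\in Y_c$ has $y\le r$ and $\mathcal D(B(c,r)\setminus B(c,y))\le\varepsilon q/2$.*

From now on we fix a good pilot. The ***gap*** of a contender $c\in M_t$ is the part of its ball that is still unserved after round $t$:
$$G_t(c)=\{v\in V:d(v,c)\le y_t<d(v,W_t)\}.$$
The pair $(t,c)$ is a ***failure*** if $\mathcal D(G_t(c))\ge(1+\varepsilon/2)q$. Let $G$ be the gap of the first failure, using a fixed order on $M$ within a round, and let $G=\emptyset$ if there is no failure.

The ***history*** $H=(A_1,\dots,A_t)$ determines whether the first failure occurs in round $t$, and if so it determines $G$. The panel affects only the probability of $H$. We will also run the algorithm on panels larger than $s$, *keeping all parameters unchanged*.

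### 4.2 Guarantees on the panel

As in the counting bound for ERM, a subset of size $j$ must compete with about $m^j$ others. The penalty $\theta|A|$ lets each selected center pay its own share of this cost.

**Lemma 4.3 (Panel guarantees).** *Fix any panel.*

1. *With probability at least $1-\beta$, every gap contains at most $(1+\varepsilon/4)qs$ panelists.*
2. *If the panel has size $s$, then $|W|\le k$ with probability at least $1-2\beta$.*

*Proof.* Condition on the history before round $t$.

For the first claim, fix $c\in M_t$. Suppose that the outcome $A$ leaves more than $(1+\varepsilon/4)qs=\theta+\Delta/\eta$ panelists in $G_t(c)$. Then $c\notin A$, and $A\cup\{c\}$ has at least $e^\Delta$ times the weight of $A$. The map $A\mapsto A\cup\{c\}$ is injective on these outcomes, so they have total probability at most $e^{-\Delta}$. A union bound over at most $ms$ pairs gives the claim.

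For the second claim, the empty set has weight $1$. Hence the probability of drawing a nonempty $A$ with $N_t(A)\le qs|A|$ is at most
$$\sum_{\emptyset\ne A\subseteq M_t}e^{-\Delta|A|}=(1+e^{-\Delta})^{|M_t|}-1\le2|M_t|e^{-\Delta}.$$
With probability at least $1-2\beta$, this happens in no round. Because the radii are nondecreasing, no panelist is counted by $N_t(A_t)$ in two rounds. Therefore $qs\sum_t|A_t|<s$, which gives $|W|<k+1$. ∎

### 4.3 From the panel to the population

Fix a panel $P$ and an agent $v$. For the run on $P$, define
$$\pi_t(v)=\Pr[d(v,A_t)\le y_t\mid A_1,\dots,A_{t-1}],\qquad \Lambda_t(v)=\sum_{j\le t}\pi_j(v).$$
We call $\Lambda_t(v)$ the ***exposure*** of $v$. It measures how much the run changes when $v$ drops out of the larger panel $P+v$.

**Lemma 4.4 (One dropout).** *If the history $H=(A_1,\dots,A_t)$ has $d(v,W_t)>y_t$, then*
$$\Pr[H\mid P+v]\ge e^{-2\eta\Lambda_t(v)}\Pr[H\mid P].$$

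*Proof.* For each $j\le t$ we have $d(v,W_j)>y_j$. So in round $j$, adding $v$ multiplies the weight of $A$ by $e^\eta$ if $d(v,A)\le y_j$, and leaves it unchanged otherwise. In particular, the weight of $A_j$ is unchanged. The total weight is multiplied by $1+(e^\eta-1)\pi_j(v)\le e^{2\eta\pi_j(v)}$, using $\eta\le1$. Multiplying over $j$ proves the lemma. ∎

**Lemma 4.5 (Exposure is small).** *For every $P$ and $v$, the probability that the run on $P$ has $v\in G$ and $\Lambda_t(v)>L$, where $t$ is the round of the first failure, is at most $\beta$.*

*Proof.* First let $\gamma=0$. Define $Z_j=e^{\Lambda_j(v)}\,\mathbb I[d(v,A_i)>y_i\text{ for all }i\le j]$. Since $(1-\pi)e^\pi\le1$, this is a nonnegative supermartingale with $Z_0=1$. The event in question implies $\max_jZ_j>e^L$. By the maximal inequality, this has probability at most $e^{-L}=\beta$.

Now let $\gamma>0$. We show that the event is impossible. Say that round $j$ *touches* $v$ if $d(v,M_j)\le y_j$. All other rounds have $\pi_j(v)=0$. Let $i$ be the first round that touches $v$, through a contender $c$. If $i=t$, then $\Lambda_t(v)\le1$.

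Otherwise $i<t$, so $(i,c)$ is not a failure. By (P1), $G_i(c)$ is then a proper subset of $B(c,y_i)$. Some agent in this ball is therefore within $y_i$ of $W_i$, and so $d(v,W_i)\le3y_i$. If a later round $j$ touches $v$ through a contender $c'$, then
$$\tfrac43y_j<d(c',W_{j-1})\le y_j+3y_i,$$
so $y_j<9y_i$. Distinct rounds have distinct radii, each zero or a power of $1+\gamma$. Hence at most $1+\log_{1+\gamma}9\le5/\gamma$ rounds touch $v$, and $\Lambda_t(v)\le L$. ∎

We now compare panels of sizes $s,s+1,s+2,\dots$, one dropout at a time.

**Lemma 4.6 (Failures are rare).** *On a random panel of size $s$, a failure occurs with probability at most $\delta/2$.*

*Proof.* For $n\ge s$, let $f_n$ be the probability of a failure on a random panel of size $n$. Draw such a panel $P$ and an independent $v\sim\mathcal D$. Let $Q$ be the probability that the run on $P+v$ has $v\in G$. We bound $Q$ in two ways.

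The algorithm treats the $n+1$ panelists symmetrically, so $Q$ is the expected fraction of them that lie in $G$. This fraction is zero if there is no failure. By Lemma 4.3,
$$Q\le\frac{(1+\varepsilon/4)qs}{n+1}f_{n+1}+\beta\le(1+\varepsilon/4)\,q f_{n+1}+\beta.$$

On the other hand, $v$ is independent of the run on $P$. That run therefore has $v\in G$ with probability at least $(1+\varepsilon/2)qf_n$. By Lemma 4.5, additionally requiring exposure at most $L$ costs at most $\beta$. Apply Lemma 4.4 to each history that ends at the first failure and meets both conditions. These histories are mutually exclusive, and each also gives $v\in G$ when it occurs on $P+v$. Summing over them and averaging over $P$ and $v$,
$$Q\ge e^{-2\eta L}\big((1+\varepsilon/2)qf_n-\beta\big)\ge(1+3\varepsilon/8)\,qf_n-\beta,$$
where we used $e^{-2\eta L}\ge1-\varepsilon/16$.

Let $f^*=\sup_{n\ge s}f_n$. Combining the two bounds and taking the supremum over $n$ gives
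$$(1+3\varepsilon/8)\,qf^*\le(1+\varepsilon/4)\,qf^*+2\beta.$$
Thus $f_s\le f^*\le16\beta/(\varepsilon q)=\delta/2$. ∎

*Proof of Theorem 4.1.* With probability at least $1-5\beta-\delta/2\ge1-\delta$, the pilot is good, $|W|\le k$, and there is no failure. Assume these events, and suppose that $S=S_\rho(c,W)$ has mass at least $(1+\varepsilon)q$.

Let $r=\max_{v\in S}d(v,c)$, take $y\le r$ from (P2), and let $t$ be the round corresponding to $(c,y)$. Then $y\le y_t\le(1+\gamma)r$, and $S\cap B(c,y_t)$ has mass at least $(1+\varepsilon/2)q$.

If $c\in M_t$, this set cannot be contained in $G_t(c)$. So some $u\in S$ has $d(u,W)\le(1+\gamma)r$, and Lemma 2.1 contradicts the definition of $S$. If $c\notin M_t$, then $d(c,W)\le\frac43y_t$. The farthest member $v$ of $S$ then has $d(v,W)\le r+\frac43(1+\gamma)r\le\rho r$, again a contradiction.

It remains to solve for $s$. The condition $ms\,e^{-\Delta}\le\beta$ reads $s\ge a\ln(ms/\beta)$ with $a=256L/(\varepsilon^2q)$. It holds whenever $s\ge2a\ln(2am/\beta)$. If $5/\gamma>\ln(1/\beta)$, we run the version with $\gamma=0$ instead, so we may assume $L=\min\{5/\gamma,\ln(1/\beta)\}$. Since $1/\varepsilon\le k<m$, we have $\ln(2am/\beta)=O(\log(m/\delta))$, and the bound follows. ∎

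## 5 Lower bounds for all algorithms

Let $\kappa=\ln(3\varepsilon k)/\ln(3k)$. This quantity is always at least $1/\ln(3k)$, and it is at least $0.01$ when $\varepsilon\ge k^{-0.99}$. We make no attempt to optimize constants.

**Theorem 5.1 (Main lower bound).** *Let $m\ge6k$ and $1/k\le\varepsilon\le10^{-5}$. Then*
$$s^*(\rho)=\Omega\big(\kappa^2k\varepsilon^{-2}\log(k/\delta)\big)\ \text{ for every }\rho,\qquad s^*(\rho)=\Omega\big(\kappa^2k\varepsilon^{-2}\log(m/\delta)\big)\ \text{ for }\rho<3.$$

The proof, in Appendix C, uses agents that are slightly heavy or slightly light, with one center for every set of $z\approx\log m/\log k$ agents. Any clustering leaves $\Omega(\varepsilon kz)$ agents unserved, and it is unfair if even $z$ of them are heavy. Unserved agents are at distance $3$ from the clustering and at distance $1$ from the center they want, which is why the construction works for every $\rho<3$.

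Together, Theorems 3.2, 4.1 and 5.1 answer our research question.

**Corollary 5.2 (The threshold at 3).** *Fix $\rho>1+\sqrt2$. For $m\ge6k$ and $k^{-0.99}\le\varepsilon\le10^{-5}$,*
$$s^*(\rho)=\begin{cases}\Theta\big(k\varepsilon^{-2}\log(m/\delta)\big)&\text{if }\rho<3,\\[2pt] \Theta\big(k\varepsilon^{-2}\log(k/\delta)\big)&\text{if }\rho\ge3,\end{cases}$$
*where the constants depend only on $\rho$.*

## 6 Discussion

A planner who accepts a factor of $3$ can run Greedy Capture on a panel of nearly linear size in $k$, however many sites are under consideration. Any better factor brings in a dependence on $\log m$, and achieving it at the optimal rate requires a different algorithm.

**Extension to Euclidean space.** When $M=\mathbb R^p$, Micha and Shah [2020] show that Greedy Capture is $2$-proportional on its input. Their sample bound is cubic in $k$. In Appendix D, we show that Soft-Capture attains the same factor for the population with $\tilde O(kp/\varepsilon^2)$ samples.

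**Future work: the remaining logarithms.** Two gaps remain. At $\rho=1+\sqrt2$, our upper bound has an extra factor $\log(k/\delta)$, and so does our polynomial-time bound for all $\rho<3$. For exact proportionality ($\varepsilon=1/k$), our upper bounds are $O(k^3\log(m/\delta))$ for fixed $\rho\in(1+\sqrt2,3)$ and $O(k^3\log(k/\delta))$ for $\rho\ge3$. The corresponding lower bounds are smaller by a factor $O(\log^2k)$.

**Future work: smaller factors.** Theorem 5.1 also holds for $\rho<1+\sqrt2$. We give no upper bound there, since proportional clusterings are not known to exist in general in that range. If a better factor is found, it would be natural to ask whether the algorithm behind it can also be made robust to one dropout.

## A Supplemental Materials from Section 3

Both of our lower bounds use *bipartite metrics*. In these, distinct agents are at distance $2$, distinct centers are at distance $2$, and agent–center distances lie in $[1,3]$. Every such assignment is a metric, because any $a,b\in[1,3]$ satisfy $|a-b|\le2\le a+b$.

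### A.1 Proof of Theorem 3.1 (Lower bound)

**Instance construction.** Let $g=\lfloor k/4\rfloor$ and $z=\lfloor\log_2(m/k)\rfloor$. Choose $\xi\in(0,1)$ with $\rho(1+\xi)<3$. There are $g$ blocks, each consisting of:

- $z$ pairs of *special* agents, each agent having mass $w=(1+\varepsilon)q/(gz)$;
- a *crowd* of total mass $(1-2(1+\varepsilon)q)/g\ge2q$, spread evenly over many agents;
- $2^z$ centers, one for each way of picking one agent from each of the block's pairs.

A center is at distance $1$ from the agents it picks. It is at distance $1+\xi_v$ from each agent $v$ in its block's crowd, where the $\xi_v\in(0,\xi)$ are distinct. One further center $c^*$ is at distance $1+\xi$ from all special agents. All other agent–center distances are $3$. There are $g2^z+1\le m$ centers.

**The run of Greedy Capture.** The special agents of a block have total mass at most $q/2$. By (1) and a union bound, for large $C_1$ and large enough crowds, the following all hold with probability at least $0.9$:

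- each crowd contains more than $qs$ panelists;
- no crowd agent is drawn twice;
- each block has at most $qs$ special panelists.

On this event, nothing opens at radius $1$. As the radius grows toward $1+\xi$, all centers of a block gain the same crowd panelists, one at a time. The first to open is therefore one with the most special panelists, so it picks a most frequently drawn agent from every pair. No second center of the block opens, because below radius $3$ it can count only special panelists.

At radius $1+\xi$, the count for $c^*$ is $Z$, the sum over all pairs of the smaller of the two frequencies. If $Z\le qs$, then $c^*$ never opens, since everyone is served at radius $3$. The unpicked special agents then belong to $S_\rho(c^*,W)$, and their mass is $gzw=(1+\varepsilon)q$.

**Bounding $Z$.** Let $F$ be the difference of the two frequencies in a pair, and let $\sigma^2=2ws$. Then $\mathbb EF^2=\sigma^2$ and $\mathbb EF^4\le\sigma^2+3\sigma^4$. Hölder's inequality gives $\mathbb E|F|\ge\sigma^2/\sqrt{1+3\sigma^2}$, so
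$$\mathbb EZ=gz\big(ws-\tfrac12\mathbb E|F|\big)\le(1+\varepsilon)qs\Big(1-\frac1{\sqrt{1+6ws}}\Big).$$
For small $C_2$ we have $1+6ws\le1/(4\varepsilon^2)$, and hence $\mathbb EZ\le(1-\varepsilon)qs$.

Resampling one panelist changes $Z$ by at most $1$, and only if the old or new draw is special. The Efron–Stein inequality thus gives $\operatorname{Var}Z\le4qs$. By Chebyshev's inequality, $\Pr[Z>qs]\le4/(\varepsilon^2qs)\le0.1$ for large $C_1$. So the output is not proportional with probability at least $0.8$. ∎

## B Supplemental Materials from Section 4

### B.1 Proof of Lemma 4.2

Fix $c$. Let $B^-$ be the largest ball around $c$ of mass less than $(1+\varepsilon/2)q$, or the empty set if there is none. Let $B^+$ be the smallest ball around $c$ of mass at least $(1+\varepsilon)q$. By (1), except with probability $2e^{-\varepsilon^2qs/64}$, the number of pilot members is less than $(1+3\varepsilon/4)qs$ in $B^-$ and at least that in $B^+$. The first of these facts gives (P1).

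Next, condition on one pilot member $u$. Consider the smallest set $B(c,r)\setminus B(c,d(u,c))$ of mass more than $\varepsilon q/2$, if there is one. The other pilot members all miss it with probability at most $(1-\varepsilon q/2)^{s-1}\le e^{-\varepsilon^2qs/64}$. Assume that this happens for no $u$.

Given $r$ as in (P2), let $y$ be the largest distance from $c$ to a pilot member in $B(c,r)$. The balls $B(c,y)$ and $B(c,r)\supseteq B^+$ contain the same pilot members. So $y\in Y_c$, and their difference has mass at most $\varepsilon q/2$.

A union bound over centers shows that the pilot is bad with probability at most $m(s+2)e^{-\varepsilon^2qs/64}\le3ms\,e^{-\Delta}\le3\beta$. ∎

## C Supplemental Materials from Section 5

### C.1 Proof of Theorem 5.1

**Instance construction.** Fix an integer $z\ge1$. Choose an integer $b\in[200\varepsilon k,202\varepsilon k]$ with $k+b$ even. Take $n=z(k+b)\le2zk$ agents, arranged in pairs, and let $\alpha=204\varepsilon$. Independently in each pair, a uniformly random agent is *heavy*, with mass $(1+\alpha)/n$. The other is *light*, with mass $(1-\alpha)/n$. It suffices to bound the failure probability on average over this choice.

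There is one center for each set of $z$ agents, and we say that it *covers* those agents.

- For $z=1$, we place a center at each agent and put distinct agents at distance $1$. This instance works for every $\rho$.
- For $z>1$, we use the bipartite metric in which a center is at distance $1$ from the agents it covers and $3$ from the rest. This instance works for $\rho<3$.

The number of centers is $\binom nz\le(6k)^z$. Any $z$ heavy agents have total mass $(1+\alpha)/(k+b)\ge(1+\varepsilon)q$. So a clustering is not proportional if it leaves $z$ heavy agents uncovered. Every set of at most $k$ centers leaves at least $bz\ge200\varepsilon kz$ agents uncovered.

**A small panel reveals few pairs.** Let $\lambda\ge\ln(3\varepsilon k)>1$ and $\ell=\max\{\lambda,\ln(3k)\}$, and suppose that
$$s\le\frac{n\lambda^2}{144\alpha^2\ell}.\tag{3}$$
In a given pair, let $F$ be the frequency of the heavy agent minus that of the light agent. Call the pair *revealed* if $|F|>h$, where $h=\lambda/(3\alpha)$. Whether a pair is revealed is determined by the panel.

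Put $\tau=6\alpha\ell/\lambda$. Since $1\le\ell/\lambda\le1+\ln(1/\varepsilon)$ and $\varepsilon\le10^{-5}$, we have $\alpha\le\tau\le1$. Therefore
$$\mathbb Ee^{\pm\tau F}\le\exp\Big(\frac sn\big(2\cosh\tau-2+2\alpha\sinh\tau\big)\Big)\le e^{4s\tau^2/n}\le e^\ell.$$
As $\tau h=2\ell$, each pair is revealed with probability at most $2e^{-\ell}\le2/(3k)$. The expected number of agents in revealed pairs is thus at most $4z/3$. With probability at least $74/75$, there are fewer than $100z$ such agents.

**Unrevealed agents may be heavy.** Condition on such a panel and on the algorithm's coins, which fixes $W$. We may assume $|W|\le k$, since otherwise the algorithm has already failed. Because $\varepsilon k\ge1$, we can select at least $50\varepsilon kz$ uncovered agents from distinct unrevealed pairs.

The likelihood of the panel factors over the pairs, so the pairs remain independent after conditioning. In an unrevealed pair, the posterior odds in either direction are at most $\big(\frac{1+\alpha}{1-\alpha}\big)^h\le e^{3\alpha h}=e^\lambda$. Hence the selected agents are heavy independently, each with probability at least $1/(1+e^\lambda)$.

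**The dependence on $k$ and $m$.** Take $\lambda=\ln(3\varepsilon k)$. Each selected agent is heavy with probability at least $1/(4\varepsilon k)$, so at least $12z$ are heavy in expectation. By (1), fewer than $z$ are heavy with probability at most $e^{-5}$. Under (3), the algorithm therefore fails with probability more than $1/2$, and so
$$s^*(\rho)=\Omega\big(\kappa^2k\varepsilon^{-2}\,z\ln(3k)\big).$$
For arbitrary $\rho$, take $z=1$. For $\rho<3$, take $z=\lfloor\ln m/\ln(6k)\rfloor$. This uses at most $m$ centers and gives $z\ln(3k)=\Omega(\log m)$.

**The dependence on $\delta$.** If $\delta>1/(9k)$, then $\log(1/\delta)=O(\log k)$ and we are done. Otherwise take $z=1$ and $\lambda=\ell=\ln(1/(3\delta))$. Under (3), a single selected agent is heavy with probability at least $3\delta/2$, so the algorithm fails with probability at least $\frac{74}{75}\cdot\frac32\delta>\delta$. Hence $s^*(\rho)=\Omega(k\varepsilon^{-2}\log(1/\delta))$ for every $\rho$. Taking the larger of the two bounds completes the proof. ∎

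## D Supplemental Materials from Section 6

### D.1 Extension: unrestricted Euclidean centers

**Theorem D.1 (Euclidean upper bound).** *Let $V\subset\mathbb R^p$ and $M=\mathbb R^p$, with the Euclidean metric. Then $O\big(kp\,\varepsilon^{-2}\log(k/\delta)\log(kp/\delta)\big)$ samples suffice to find a $(2,\varepsilon)$-proportional clustering with probability at least $1-\delta$.*

*Proof.* Run Soft-Capture with the parameters for $\gamma=0$, but with one round for each ball that is the smallest enclosing ball of a nonempty subset of the pilot. The rounds are ordered by radius, and each ball's center is the only contender in its round. Every such ball is determined by at most $p+1$ pilot members, so there are at most $s^{p+1}$ rounds.

For $\gamma=0$, Lemmas 4.3–4.6 use only that the radii are nondecreasing and that the number of (round, contender) pairs is at most $\beta e^\Delta$. Our sample size ensures $s^{p+1}\le\beta e^\Delta$. So except with probability $2\beta+\delta/2$, we have $|W|\le k$ and no failure.

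We also use the net theorem [Blumer et al. 1989]. For a class of VC dimension $D$, a sample of size $O(a^{-1}(D\log(1/a)+\log(1/\delta)))$ meets every set of mass more than $a$, with probability at least $1-\delta/4$. Differences of two Euclidean balls have VC dimension $O(p)$. We may therefore assume that the pilot meets every such difference of mass more than $\varepsilon q/2$.

Suppose that $S=S_2(c,W)$ has mass at least $(1+\varepsilon)q$. Let $B$ be its smallest enclosing ball, with radius $r$. This ball contains pilot members. Let $B'$ be their smallest enclosing ball, whose radius is at most $r$. The set $B\setminus B'$ contains no pilot member, so $\mathcal D(S\cap B')\ge(1+\varepsilon/2)q$. Since the round of $B'$ has no failure, some $u\in S$ and $w\in W$ satisfy $\|u-w\|\le r$.

We finish with the geometric argument of Micha and Shah. Every $v\in S$ satisfies $2\|v-c\|<\|v-w\|$. This inequality defines the open ball with center $(4c-w)/3$ and radius $\frac23\|c-w\|$, so $r\le\frac23\|c-w\|$. The center of that ball is at distance $\frac43\|c-w\|$ from $w$. Hence $\|u-w\|>\frac23\|c-w\|\ge r$, a contradiction. ∎
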